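# On Approximation Schemes for Vector Scheduling: Time $2^{O(1/\epsilon)^d}+O(nd)$ and a Nearly Matching Conditional Lower Bound

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the time needed to approximate *vector scheduling*, the problem of assigning $n$ jobs with $d$-dimensional demands to identical machines so as to minimize the largest load. We give a deterministic $(1+\epsilon)$-approximation that runs in time $2^{(\alpha/\epsilon)^d}+O(nd)$ on a unit-cost RAM, where $\alpha$ is an absolute constant. The best previous bound was $2^{(1/\epsilon)^{O(d\log\log d)}}+O(nd)$. We also show that the exponent $d$ cannot be replaced by $(1-\gamma)d$ for any $\gamma>0$, even in a single fixed dimension, unless 3-SAT with $s$ clauses can be solved in time $2^{s^{1-\Omega(1)}}$. The previous conditional lower bound for general $d$ had exponent $d/3$.

**Keywords:** Vector scheduling, multi-dimensional packing, approximation schemes, integer programming, conditional lower bounds.

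**AMS Subject Classification:** 68Q25, 68W25, 90B35.

## 1 Introduction

A job that uses several resources, such as processor time, memory and bandwidth, is naturally described by a vector. Balancing such jobs over identical machines is the vector scheduling problem. Chekuri and Khanna [7] proved that it has a polynomial time approximation scheme (PTAS) in every fixed dimension $d$. Bansal, Oosterwijk, Vredeveld and van der Zwaan [1] made the running time linear in the number of jobs, and gave evidence that a doubly exponential dependence on $d$ is necessary.

These results leave a gap. If the dependence on the accuracy is written as $2^{(1/\epsilon)^x}$, they place $x$ between $d/3$ and $O(d\log\log d)$. We give a scheme whose dependence is $2^{(\alpha/\epsilon)^d}$, with no logarithmic factor in either $d$ or $1/\epsilon$. Under a hypothesis on 3-SAT stated below, we show that $d$ is the right exponent. Our subject is the case $d\ge2$, although the proofs do not need this restriction.

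### 1.1 Problem Definitions

The *height* of a multiset of vectors is the $\ell_\infty$ norm of its sum. The *volume* of a vector is its $\ell_1$ norm.

**Definition 1.1 (Vector Scheduling (VS))** *An instance consists of jobs $p_1,\dots,p_n\in\mathbb Q_{\ge0}^d$ and a number $m$ of machines. A schedule assigns each job to a machine. Its height is the largest height of the jobs on one machine. The goal is a schedule of minimum height, and this minimum is denoted by* OPT.

We may assume that no job is zero and that $m\le n$. Running times count arithmetic operations, including taking floors, at unit cost. Logarithms are to base 2, and $x^+=\max(x,0)$.

**Definition 1.2 (Hypothesis H)** *There is no $\gamma>0$ for which 3-SAT with $s$ clauses can be solved in time $2^{O(s^{1-\gamma})}$.*

Hypothesis H is implied by the Exponential Time Hypothesis (ETH). Recent preprints [9, 17] claim to refute ETH by solving 3-SAT on $n$ variables in time $2^{o(n)}$. A bound of that form does not by itself contradict Hypothesis H.

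### 1.2 Related Work and Our Results

When $d$ is part of the input, VS has a polynomial time $O(\log d/\log\log d)$-approximation [12], and Sandeep [18] proved a nearly matching conditional hardness bound. Here we are concerned with the ratio $1+\epsilon$.

**Approximation Schemes:** The PTAS of [7, Theorem 1] runs in time $(nd/\epsilon)^{O((\ln(d/\epsilon)/\epsilon)^d)}$. The scheme of [1] runs in time $2^{(1/\epsilon)^{O(d\log\log d)}}+O(nd)$, which to our knowledge is the best earlier bound. Jansen and Maack [14] treat the extension to a fixed number of machine types. For $d=1$, Berndt, Deppert, Jansen and Rohwedder [5] obtain the exponent $O(\epsilon^{-1}\log\epsilon^{-1}\log\log\epsilon^{-1})$. Theorem 1 gives time $2^{(\alpha/\epsilon)^d}+O(nd)$ for all $d$ and $\epsilon$.

**Lower Bounds:** Under ETH, Bansal et al. [1] exclude a dependence of $2^{o(\lfloor1/\epsilon\rfloor^{d/3})}$. For $d=1$, Chen, Jansen and Zhang [8] exclude $2^{O((1/\epsilon)^{1-\gamma})}$. Theorem 2 encodes any 3-SAT formula with $(1/\epsilon)^{(1-\gamma)d}$ clauses in a $d$-dimensional instance with gap $1+\epsilon$. It holds for all $d$, provided that $\epsilon$ is below a threshold depending only on $\gamma$.

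| | Earlier work [1] | This paper |
|---|---|---|
| Achievable $X$ | $(1/\epsilon)^{O(d\log\log d)}$ | $(\alpha/\epsilon)^d$ |
| Excluded $X$ | $o(\lfloor1/\epsilon\rfloor^{d/3})$, under ETH | $(1/\epsilon)^{(1-\gamma)d}$ for every $\gamma>0$, under Hypothesis H |

Table 1: Approximation schemes for VS with running time $2^X(nd)^{O(1)}$.

**Techniques:** The schemes of [1, 7] round each coordinate to a power of $1+\epsilon$, which costs a factor $\log(d/\epsilon)$ per dimension. We round a job to a grid whose step is proportional to its volume. This elementary change leaves $O(1/\epsilon)^d$ job types at each scale of volume.

Most of the work goes into removing the logarithmic factors caused by the number of scales and by the job multiplicities. We group nearby types and keep only the number of jobs in each group integral. This is a version of the slot relaxation of Buchem, Rohwedder, Vredeveld and Wiese [6]. Lemma 2.3 is the analogue of their rounding result, proved here by a vertex argument in the style of [16]. We then describe the sizes within a group by a sparse set of inequalities that tolerate small violations.

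The resulting integer program is solved one binary digit at a time. Halving the right-hand side appears in [13, 15]. Our exchange argument comes from Eisenbrand and Shmonin [11], and the idea of releasing rows of small total weight comes from Beck and Fiala [2].

The lower bound moves addresses one digit at a time, as in [8]. It also uses the graph balancing gadget of [10], Beneš networks [4], and Behrend's use of squared norms [3].

### 1.3 Organization

Section 2 develops the approximation scheme. Section 3 proves the lower bound, and Section 4 lists open questions.

## 2 An Approximation Scheme for Vector Scheduling

We assume $\epsilon\le1/100$ and obtain the ratio $1+16\epsilon$. Scale the jobs so that
$$\max\Big(\max_j\|p_j\|_\infty,\ \frac1{dm}\sum_j\|p_j\|_1\Big)=1 .$$
Then $1\le\mathrm{OPT}\le d+1$, where the upper bound follows from list scheduling on volumes [7, Lemma 2.4].

Let $K$ be the power of two in $[d/\epsilon,2d/\epsilon)$, and put
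$$N=\binom{2K+d}{d},\qquad W=8d^2 .$$
The number $N$ counts the vectors in $\mathbb Z_{\ge0}^d$ of volume at most $2K$. It satisfies
$$K\le N\le\big(e(2K+d)/d\big)^d\le(11/\epsilon)^d .$$
We aim for running time $2^{O(d^2N)}+O(nd)$.

**Overview of the Algorithm:** After preprocessing, we try each candidate height $T$ and approximately solve an integer program over machine configurations. Its solution gives a relaxed schedule, in which machines hold slots instead of jobs. We finish by filling the slots with jobs.

### 2.1 Preprocessing

**Gluing tiny jobs:** A job $p$ is *tiny* if $\|p\|_1<1/K$. Its *direction* is the integer vector $\lfloor Kp/\|p\|_1\rfloor$, so there are at most $N$ directions. We greedily glue the tiny jobs of each direction into *bundles* of volume in $[1/K,2/K)$. The last bundle of a direction may have volume below $1/K$, and is then called a *leftover*. From now on each bundle is a single job.

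**Lemma 2.1** *The glued instance has a schedule of height at most $(1+3\epsilon)\mathrm{OPT}$.*

**Proof.** A tiny job $p$ of direction $\omega$ satisfies
$$\|p\|_1\,\omega/K\ \le\ p\ \le\ \|p\|_1(\omega+\mathbf 1)/K .$$
The same holds for every nonnegative combination of such jobs.

Take an optimal schedule. If a machine holds a fraction $f$ of the total volume of direction $\omega$, replace these jobs by a fraction $f$ of every bundle of that direction. A machine holds volume at most $d\cdot\mathrm{OPT}$, so each coordinate of its load grows by at most $d\cdot\mathrm{OPT}/K\le\epsilon\,\mathrm{OPT}$.

Now consider all fractional assignments of the bundles that respect these $dm$ loads. A vertex of this polytope splits at most $dm$ bundles [7, Proposition 1]. Give at most $d$ of the split bundles to each machine. This adds at most $2d/K\le2\epsilon$ to the height. □

**Rounding:** A job $p$ that is not a leftover has *scale* $k$ if $2^k/K\le\|p\|_1<2^{k+1}/K$. Thus $1\le2^k\le dK$. Its *step* is $h=2^k/K^2$. We replace $p$ by $hz$, where $z=\lfloor p/h\rfloor$, and call $(k,z)$ its *type*.

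Since $K/2\le K-d<\|z\|_1<2K$, there are at most $N$ types per scale. Moreover, the steps of any multiset of rounded jobs of height at most $T$ satisfy
$$\sum h\ \le\ 2dT/K\ \le\ 2\epsilon T .\tag{1}$$

We round the coordinates of the leftovers down to multiples of $1/(KN)$ and give each leftover a type of its own. By (1), undoing all the rounding in a schedule of height at most $T$, where $T\ge1$, adds at most $2\epsilon T+1/K\le3\epsilon T$ to its height. With tables indexed by direction, scale and type, the preprocessing takes time $O(nd)+2^{O(dN)}$.

**Strings:** At scale $k$ put $L=\max(1,K/2^k)$. Two types $(k,z)$ and $(k,z')$ lie in the same *string* if $\lfloor z_1/L\rfloor=\lfloor z'_1/L\rfloor$ and $z,z'$ agree in coordinates $2,\dots,d$. We call $L$ the *length* of the string and $z_1\bmod L$ the *position* of a job in it. Leftovers lie in no string. We consider only the types and strings that occur in the instance.

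String $c$ has length $L_c$, step $h_c$, and $n_c$ jobs. By definition,
$$(L_c-1)h_c\le1/K\qquad\text{and}\qquad1/L_c\le Kh_c .\tag{2}$$

A *$T$-configuration* is a multiset of types of height at most $T$ that contains each leftover at most once. Its *profile* records its leftovers and the number of its jobs in each string.

**Lemma 2.2** *For each power of two $L$, there are at most $dN/L$ strings of length $L$. For $T\le4d$, there are $2^{O(d^2N)}$ $T$-configurations, each with at most $WK+N$ jobs. If such a configuration has $u_c$ jobs in string $c$, then $\sum_cu_c/L_c\le W$.*

**Proof.** Strings of a given length $L\ge2$ come from one scale. There are at most $\binom{2K+d-1}{d-1}\le dN/(2K)$ choices for $(z_2,\dots,z_d)$ and $2K/L$ choices for $\lfloor z_1/L\rfloor$. Strings of length 1 come from at most $1+\lfloor\log d\rfloor\le d$ scales, each with at most $N$ types.

By (1), the scales of the jobs in a configuration satisfy $\sum2^k=K^2\sum h\le WK$. This bounds the number of jobs, and with (2) it gives $\sum_cu_c/L_c\le W$. To count configurations, give each multiset of types the weight $2^{WK-\sum2^k}$. Every configuration has weight at least 1, so their number is at most
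$$2^N\cdot2^{WK}\prod_{k\ge0}\big(1-2^{-2^k}\big)^{-N}=2^{O(d^2N)} .\qquad\square$$

Configurations are closed under removing jobs, so they can also be listed in time $2^{O(d^2N)}$.

### 2.2 Relaxed Schedules

Let $F_c(r)$ be the sum of the $r$ smallest positions among the jobs of string $c$. A *slot* $a$ of string $c$ has a rational position $y_a\ge0$. Its vector is the one that a job of $c$ would have at position $y_a$. Thus raising $y_a$ by one adds $h_c$ to the first coordinate.

**Definition 2.1** *A relaxed schedule distributes among the machines the leftovers and exactly $n_c$ slots of each string $c$. For every $r$, any $r$ slots of string $c$ must have total position at least $F_c(r)$.*

Heights and profiles are defined for slots as they are for jobs.

**Lemma 2.3** *A relaxed schedule of height at most $T$ can be converted, in time polynomial in its size, into a schedule of height at most $T+2/K$ in which every machine keeps its profile.*

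**Proof.** Call a set $S$ of slots of $c$ *tight* if its total position $y(S)$ equals $F_c(|S|)$. Since $F_c$ is convex, $S\mapsto F_c(|S|)$ is supermodular, and so unions of tight sets are tight. Lower the positions one at a time as far as the inequalities allow. Every slot then lies in a tight set, so the set of all slots of $c$ is tight.

A *block* is a set $B$ of slots together with $|B|$ jobs, all from one string. Its constraints say that for each $S\subseteq B$, $y(S)$ is at least the sum of the $|S|$ smallest positions of its jobs, with equality for $S=B$. They force $0\le y_a\le L_c-1$ for every $a\in B$. Initially each string is one block. Each machine also starts with a *guard*, the constraint that the first coordinate of its load does not exceed its initial value.

In each round we compute a vertex $y$ of the polytope defined by the block constraints and the remaining guards. This takes polynomial time, since block constraints can be separated by sorting. While the constraint of a nonempty proper subset $S$ of a block $B$ holds with equality, we split $B$. The set $S$ takes the $|S|$ lowest jobs, and $B\setminus S$ takes the rest. The point $y$ satisfies the new constraints, because $y(S')=y(S\cup S')-y(S)$ for $S'\subseteq B\setminus S$. The new constraints imply the old ones, so $y$ is still a vertex.

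Call a slot *floating* if its block has at least two slots, and let $f$ be the number of floating slots. If $f=0$, every slot has the position of the job in its block, and we stop. Otherwise, as $y$ is a vertex, at least $f$ constraints involving floating slots hold with equality. At most $f/2$ of them are block constraints. Hence at least $f/2$ guarded machines have a floating slot, and one of them has at most two. We drop its guard and start a new round.

There are at most $m+1$ rounds. After a machine loses its guard, at most two of its slots can change. By (2), each of them adds at most $1/K$ to its final load. □

The next lemma shows that it is enough to check a sparse set of inequalities, and to check them approximately. For a string $c$, let $G_c(\theta)=\sum_p(\theta-p)^+$, where $p$ runs over the positions of its jobs, with multiplicity.

**Lemma 2.4** *For a string $c$ of length $L$, one can compute a set of checkpoints in $\{0,\dots,L-1\}$ with the following properties.*

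*(a) For each $Y>0$, only $O(\sqrt L\log 2L)$ checkpoints $\theta$ have $Y\le G_c(\theta)<2Y$.*

*(b) Suppose that $n_c$ numbers $\sigma\in[0,L-1]$ satisfy $\sum_\sigma(\theta-\sigma)^+\le(1+1/L)G_c(\theta)$ at every checkpoint $\theta$. Then any $r$ of them have sum at least $F_c(r)-2r$.*

**Proof.** We drop the subscript $c$. Let $g=\lceil\sqrt L\rceil$, and let $\nu(\theta)$ be the number of jobs at positions at most $\theta$. This is the right derivative of $G$. The first checkpoint is the smallest job position. After a checkpoint $a<L-1$, the next is the least integer $b>a$ such that
$$b=L-1,\qquad\text{or}\qquad b=a+g,\qquad\text{or}\qquad\nu(b)>(1+1/g)\nu(a).$$

For (a), let $a_1<\dots<a_t$ be the checkpoints in question, and assume $t\ge2$. They are consecutive, with $\nu(a_1)\ge Y/L$ and $\nu(a_{t-1})\le G(a_t)<2Y$. Between $a_1$ and $a_{t-1}$, the second rule applies at most $g$ times. The third applies at most $g\log 2L$ times, since $(1+1/g)^g\ge2$.

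For (b), put $H(\theta)=\sum_\sigma(\theta-\sigma)^+$. We claim that $H(\theta)\le G(\theta+2)$ for all real $\theta$. Suppose first that $\theta$ lies between consecutive checkpoints $a$ and $b$. The slope of $G$ on $[a,b]$ is at most $(1+1/g)\nu(a)$. So the value at $\theta$ of the chord of $G$ over $[a,b]$ is at most
$$G(a)+(\theta-a)(1+1/g)\nu(a)\ \le\ G(\theta)+\nu(a)\ \le\ G(\theta+1).$$
Since $H$ is convex and $G(\theta+1)\le L\nu(\theta+1)$, we get
$$H(\theta)\le(1+1/L)G(\theta+1)\le G(\theta+1)+\nu(\theta+1)\le G(\theta+2).$$
Up to the first checkpoint, $H$ vanishes. Beyond $L-1$, both $H(\theta)$ and $G(\theta+2)$ have slope $n_c$. This proves the claim.

Let $p$ be the $r$th smallest job position. For any $r$ of the numbers $\sigma$,
$$\sum(p-2-\sigma)\le H(p-2)\le G(p)=rp-F(r),$$
which gives (b). □

### 2.3 Solving the Integer Program

Fix $T\le4d$. We form a nonnegative integer matrix $A$, with a column $A_C$ for each $T$-configuration $C$, and a right-hand side $b$. The rows are as follows.

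- The *machine row* has all entries 1 and right-hand side $m$.
- Each leftover has a *leftover row*, which indicates whether it lies in $C$. The right-hand side is 1.
- Each string $c$ has a *count row*, also denoted by $c$, which counts the jobs of $C$ in $c$. The right-hand side is $n_c$.
- Each checkpoint $\theta$ of a string $c$ has a *soft row*. Its entry is $\sum(\theta-\sigma)^+$, summed over the positions $\sigma$ of the jobs of $C$ in $c$. The right-hand side is $G_c(\theta)$.

Rows of the first three kinds are *exact*. We write $v\preceq v'$ if $v\le v'$ with equality in all exact rows. A schedule of height at most $T$ gives a nonnegative integer solution of $Ax\preceq b$. For every soft row $i$ of string $c$,
$$A_{iC}\le L_cA_{cC}.\tag{3}$$

**Tolerances and states:** For a soft row $i$ of string $c$ and an integer *level* $\ell\ge0$, define
$$\tau^\ell_i=\left\lfloor\frac{\sqrt{b_i/2^\ell}}{12L_c}\right\rfloor .$$
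In exact rows put $\tau_i^\ell=0$. Let $\Delta=\sum_{\ell\ge0}2^\ell\tau^\ell$. In a soft row,
$$\Delta_i\le\frac{\sqrt{b_i}}{12L_c}\sum_{\ell:\,2^\ell\le b_i}2^{\ell/2}\le\frac{b_i}{3L_c}.\tag{4}$$
Let $\lambda$ be the least integer with $2^\lambda>2\max_ib_i$. Then $\lambda=O(\log nK)$.

Let $u$ be a nonnegative integer vector indexed by the strings. With respect to $(\ell,u)$, a soft row $i$ of string $c$ is *closed* if $2^\ell>2b_i$, and *ignored* if $L_cu_c\le\tau_i^\ell$. It is *live* if it is neither.

**Definition 2.2** *An $(\ell,r)$-state is a pair $(u,w)$ of nonnegative integer vectors, indexed by strings and by rows respectively, with $\sum_cu_c/L_c\le Wr$. The entries of $w$ must be*

- *at most $r$ in the machine row and at most $1$ in each leftover row,*
- *at most $u_c$ in count row $c$,*
- *at most $L_cu_c$ in each live row of $c$, and zero in every other soft row.*

**Lemma 2.5** *There is an integer $R=O(d^2N)$, with $R\ge dN$, such that for every $\ell$ and every integer $r\ge R$ there are fewer than $2^r$ $(\ell,r)$-states.*

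**Proof.** We give a prefix-free encoding of the states. Consider a string with $L_c=L$ and $u_c=u$, and put $t=\log(2L(u+1))$. We write $u$ in a self-delimiting code with $O(t)$ bits. This determines the live rows of the string. Each of them satisfies
$$2^{\ell-1}\le b_i<144\cdot2^\ell L^4u^2 .$$
This range is covered by $O(t)$ intervals $[Y,2Y)$. By Lemma 2.4(a) there are $O(\sqrt L\,t^2)$ live rows. Their entries and the count entry take $O(t)$ bits each. Since $2L(u+1)\le2L^2(1+u/L)$ and $\log^3x=O(x^{1/20})$, the number of bits used for the string is
$$O(\sqrt L\,t^3)=O\big(L^{3/5}+L^{3/5}(u/L)^{1/4}\big).$$

By Lemma 2.2, $\sum_cL_c^{4/5}\le dN\sum_{j\ge0}2^{-j/5}=O(dN)$. By Hölder's inequality with exponents $4/3$ and $4$, all strings together use
$$O\big(dN+(dN)^{3/4}(Wr)^{1/4}\big)$$
bits. This bound also covers the $N+O(\log r)$ bits for the remaining rows. If $r\ge a\,d^2N$ with $a\ge1$, the bound is $O(r/a^{3/4})$. This is less than $r$ when $a$ is a large absolute constant. □

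The states can be listed by decoding all bit strings of length less than $r$. We now show that, at the price of a small violation, each binary digit of a solution can be made sparse.

**Lemma 2.6** *Suppose that $Ax\preceq b$ has a nonnegative integer solution. Then there are 0-1 vectors $x^0,\dots,x^{\lambda-1}$, each with at most $R$ ones, such that $x=\sum_\ell2^\ell x^\ell$ satisfies $Ax\preceq b+\Delta$.*

**Proof.** We modify a solution $x$ in stages $\ell=0,\dots,\lambda-1$. Stage $\ell$ will preserve the exact rows and the bits of $x$ below $\ell$. At no time will it have raised a soft row $i$ by more than $2^\ell\tau_i^\ell$. Hence $Ax\preceq b+\Delta\le2b$ holds throughout.

In stage $\ell$, let $Z$ be the current set of configurations $C$ for which bit $\ell$ of $x_C$ is 1. Call a soft row $i$ *light* if $\sum_{C\in Z}A_{iC}\le\tau_i^\ell$. Suppose that $|Z|>R$. Put $u_c=\sum_{C\in Z}A_{cC}$. For $Z'\subseteq Z$, let $w(Z')$ be $\sum_{C\in Z'}A_C$ with the light rows set to zero.

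A soft row $i$ of $c$ that is not light has $\tau_i^\ell<L_cu_c$ by (3). It also has $2^\ell\le(Ax)_i\le2b_i$, so it is live. Together with Lemma 2.2 and the exact rows, this shows that $(u,w(Z'))$ is an $(\ell,|Z|)$-state.

By Lemma 2.5, two distinct subsets of $Z$ give the same state. Removing their intersection leaves disjoint sets $Z^+$ and $Z^-$, not both empty, with $w(Z^+)=w(Z^-)$. Add $2^\ell$ to $x_C$ for $C\in Z^+$, and subtract $2^\ell$ for $C\in Z^-$. This keeps $x$ nonnegative, changes only light rows, and removes $Z^+\cup Z^-$ from $Z$. Repeat until $|Z|\le R$.

Since $Z$ only shrinks, a light row stays light for the rest of the stage. Each member of $Z$ takes part in at most one exchange, so row $i$ rises by at most $2^\ell\tau_i^\ell$ in total. At the end $x_C\le m<2^\lambda$ for all $C$, and we let $x^\ell$ consist of the $\ell$th bits of $x$. □

**Lemma 2.7** *There is an algorithm with running time $2^{O(d^2N)}(\log 2n)^{O(1)}$ that either fails or returns a nonnegative integer vector $x$ with $Ax\preceq b+3\Delta$. It does not fail if $Ax\preceq b$ has a nonnegative integer solution.*

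**Proof.** Let $b'=b+\Delta$, and write $b'=\sum_{\ell<\lambda}2^\ell\beta^\ell$ with 0-1 vectors $\beta^\ell$. Let $\pi_{\ell,u}$ be the map that sets the ignored rows to zero. We build a directed graph whose vertices are the triples $(\ell,u,w)$, where $0\le\ell\le\lambda$ and $(u,w)$ is an $(\ell,3R)$-state. For $\ell<\lambda$ it has the following arcs, whenever both ends are vertices.

- An arc labelled $C$ goes from $(\ell,u,w)$ to $(\ell,u,w+\pi_{\ell,u}(A_C))$.
- A *carry arc* goes from $(\ell,u,w)$ to $(\ell+1,u',w')$ if $w-\beta^\ell\preceq2w'+2\tau^{\ell+1}$.

The algorithm looks for a path from some vertex $(0,u,0)$ to some vertex $(\lambda,u',0)$. The running time follows from Lemmas 2.2 and 2.5.

*A path gives a solution.* Let $x^\ell$ count the labels used at level $\ell$, and let $w^\ell$ be the vector with which the path enters that level. The count rows give $(Ax^\ell)_c\le u_c$. By (3), every ignored entry of $Ax^\ell$ is therefore at most its tolerance. Hence
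$$w^\ell+Ax^\ell-\tau^\ell-\beta^\ell\preceq2w^{\ell+1}+2\tau^{\ell+1}.$$
Multiply by $2^\ell$ and sum over $\ell<\lambda$. The terms $w^\ell$ telescope, and $x=\sum_\ell2^\ell x^\ell$ satisfies $Ax\preceq b'+2\Delta=b+3\Delta$.

*A solution gives a path.* Take $x^0,\dots,x^{\lambda-1}$ from Lemma 2.6, and put $x^\lambda=0$. Define, entrywise,
$$v^\ell=\sum_{j<\ell}2^jAx^j,\qquad t^\ell=\frac{v^\ell-(b'\bmod2^\ell)}{2^\ell},\qquad w^\ell=\lceil t^\ell\rceil,\qquad u^\ell_c=\Big\lceil\frac{v_c^{\ell+1}}{2^\ell}\Big\rceil .$$
We have $w^\ell\ge0$, since $t^\ell>-1$. Also $w^0=0$, and $w^\lambda=0$ because $v^\lambda\le b'<2^\lambda$. Put
$$\hat w^\ell=w^\ell+Ax^\ell=\Big\lceil\frac{v^{\ell+1}-(b'\bmod2^\ell)}{2^\ell}\Big\rceil\le\Big\lceil\frac{v^{\ell+1}}{2^\ell}\Big\rceil .$$

We check that $(u^\ell,\pi_{\ell,u^\ell}(\hat w^\ell))$ is an $(\ell,3R)$-state. There are at most $2dN$ strings, so Lemma 2.2 gives
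$$\sum_cu_c^\ell/L_c\le2WR+2dN\le3WR .$$
The entries of $\hat w^\ell$ are at most $2R$ in the machine row, at most 1 in the leftover rows, and at most $u_c^\ell$ in count row $c$. By (3), they are at most $L_cu_c^\ell$ in the soft rows of $c$. In a closed row $i$ we have $v_i^{\ell+1}\le b'_i<2^\ell$, so $\hat w_i^\ell=0$.

States are closed under decreasing $w$. So the labelled arcs of $x^\ell$, in any order, lead from $(\ell,u^\ell,\pi_{\ell,u^\ell}(w^\ell))$ to $(\ell,u^\ell,\pi_{\ell,u^\ell}(\hat w^\ell))$.

It remains to find the carry arcs. In exact rows $t^{\ell+1}$ is an integer, because there $b'=Ax\equiv v^{\ell+1}\pmod{2^{\ell+1}}$. Therefore
$$\hat w^\ell-\beta^\ell=\lceil2t^{\ell+1}\rceil\preceq2w^{\ell+1}.$$
Applying $\pi_{\ell,u^\ell}$ to $\hat w^\ell$ only lowers soft entries. An entry $i$ of $w^{\ell+1}$ that is ignored at level $\ell+1$ is at most $L_cu_c^{\ell+1}\le\tau_i^{\ell+1}$. So the required carry arc is present. □

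### 2.4 Constructing the Schedule

We can now prove the main theorem.

**Theorem 1** *There is an absolute constant $\alpha$ and a deterministic algorithm that, for every $d$ and every $\epsilon\in(0,1]$, computes a $(1+\epsilon)$-approximation for the VS problem in time $2^{(\alpha/\epsilon)^d}+O(nd)$.*

**Proof.** First let $\epsilon\le1/100$. We run the algorithm of Lemma 2.7 for each multiple $T$ of $1/K$ in $[1,3d]$, and keep the least $T$ for which it returns a vector $x$. Rounding down does not increase heights, so Lemma 2.1 gives
$$T\le(1+3\epsilon)\mathrm{OPT}+1/K\le(1+4\epsilon)\mathrm{OPT}.$$

The vector $x$ gives a configuration for each of the $m$ machines. Replace each non-leftover job in these configurations, at position $\sigma$ say, by a slot at position $\sigma+2$. By (4) and Lemma 2.4(b), this is a relaxed schedule. By (1), its height is at most $(1+4\epsilon)T$. Lemma 2.3 shows that there is a schedule with the same profiles and height at most $T'=(1+6\epsilon)T\le4d$.

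Applying that lemma directly would take time polynomial in $n$. To obtain linear time, we solve a linear program with a variable $\xi_C\ge0$ for each $T'$-configuration. It requires each profile to be used exactly as often as in $x$, and each type to be covered exactly as often as it occurs. We have just seen that this program is feasible.

Fill $\lfloor\xi_C\rfloor$ machines with configuration $C$, for every $C$. By Lemma 2.2, only $2^{O(d^2N)}$ machines and jobs remain. For each profile, the fractional parts of its variables sum to the number of remaining machines with that profile. Give each such machine the average of the configurations with that profile, weighted by the fractional parts. This is a fractional assignment of the remaining jobs of height at most $T'$. In it, each machine receives whole leftovers and an integral total from each string.

Give each machine that many slots of the string, all at the mean position of its share. Any $r$ slots of a string then account for $r$ units of jobs, with at most one unit from each job. Their total position is therefore at least the sum of the $r$ smallest remaining positions. So we have a relaxed schedule of the remaining jobs, and Lemma 2.3 completes the schedule with height at most $(1+8\epsilon)T$.

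After undoing the rounding and the gluing, the height is at most
$$(1+3\epsilon)(1+8\epsilon)(1+4\epsilon)\mathrm{OPT}\le(1+16\epsilon)\mathrm{OPT}.$$
The total time is $2^{O(d^2N)}(\log2n)^{O(1)}+O(nd)$. Using $XY\le X^2+Y^2$, this is $2^{O(d^2N)}+O(nd)$. Finally, $d^2N\le(33/\epsilon)^d$. Running the algorithm with $\epsilon/100$ in place of $\epsilon$ proves the theorem. □

## 3 Lower Bounds for Vector Scheduling

We reduce 3-SAT to VS. The reduction first produces a graph whose vertices can be recognized from sums of short edge codes. It then turns the vertices into machines.

**From formulas to graphs:** Take a formula with $s$ clauses, each with one to three literals. Duplicate every clause, so that each variable occurs at least twice. Following Tovey [19], give each occurrence a new variable, and join the copies of a variable by a cycle of implications. The new formula has at most $6s$ variables and $8s$ clauses. Each variable occurs twice with one sign and once with the other.

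In the incidence graph of variables and clauses, give weight 2 to the occurrence of each variable with the rarer sign, and weight 1 to its other two occurrences. A variable has capacity 2. A clause has capacity one less than the total weight of its edges. Call a graph *feasible* if each edge can be given to one of its ends without exceeding any capacity.

A variable can take all its edges of one sign, but cannot take edges of both signs. A clause must give away at least one edge. So the graph is feasible if and only if the formula is satisfiable.

Feasibility is unchanged if an edge of weight $w$ is replaced by a path whose edges have weight $w$ and whose inner vertices have capacity $w$. Indeed, all edges of the path can be directed towards either end. Conversely, each inner vertex takes at most one edge, so some end must take one.

**Addresses:** Fix an integer $q\ge2$, and let $D$ be the least integer with $q^D\ge8s$. An *address* is a point of $\{0,\dots,q-1\}^D$. Let $(i_1,\dots,i_{2D-1})=(1,2,\dots,D,\dots,2,1)$. The following fact is standard [4].

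**Lemma 3.1** *Every permutation of the addresses is a composition of $2D-1$ permutations, of which the $t$th changes only coordinate $i_t$. They can be found in time polynomial in $q^D$.*

**Proof.** The case $D=1$ is trivial. For $D>1$, join the last $D-1$ coordinates of each address to those of its image. This gives a $q$-regular bipartite multigraph, which has a proper edge colouring with $q$ colours. The first permutation replaces coordinate 1 by the colour. We route each colour class by induction. The last permutation gives coordinate 1 its final value. □

Give distinct addresses to the variables, and likewise to the clauses. The incidence graph is bipartite of maximum degree 3, so it splits into three matchings. Extend each matching to a permutation of the addresses and apply Lemma 3.1. Replace each edge by a path $e_0,\dots,e_{2D-1}$ from its variable to its clause. The address of $e_t$ is the point that the variable's address reaches after $t$ steps. Call the resulting graph $\Gamma$.

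The *class* of $e_t$ is a number $\kappa\in\{1,\dots,6D\}$ that encodes $t$ and the matching. An edge of $\Gamma$ is determined by its class and its address.

The *code* $\phi(e_t)$ of an edge with address $a$ and class $\kappa$ is a vector of digits in $\{0,\dots,q-1\}$. It lists:

- the $D$ coordinates of $a$;
- the base-$q$ expansions, of fixed length, of $\|a\|_2^2$, $\kappa$, $\kappa^2$ and $\kappa^3$;
- two *check digits*, numbered 0 and 1. If $t<2D-1$, check digit $t\bmod2$ equals $a_{i_{t+1}}$. All other check digits are zero.

A code has $D+O(\log2D)$ digits. Codes are added as vectors, without carries.

**Lemma 3.2** *Let $v$ be a vertex of $\Gamma$. If a multiset of at most three edges has the same code sum as the edges at $v$, then it consists of exactly the edges at $v$.*

**Proof.** The code sum determines the sums of $\|a\|_2^2$, $\kappa$, $\kappa^2$ and $\kappa^3$. Pad the list of classes with zeros to length three. By Newton's identities, the three power sums determine this list up to order. So the multiset has the same classes as the edges at $v$, and it remains to compare addresses.

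Suppose that $v$ is a variable or a clause. Then all its edges have the same address $a$. The sum of the addresses $a'$ in the multiset and the sum of their squared norms give $\sum\|a'-a\|_2^2=0$.

Otherwise $v$ lies between edges $e_{t-1}$ and $e_t$, whose addresses $a$ and $b$ agree outside coordinate $i=i_t$. Let $a'$ and $b'$ be the corresponding addresses in the multiset. We have $a'+b'=a+b$. Check digit $(t-1)\bmod2$ gives $a'_i=a_i$, and hence $b'_i=b_i$. By the parallelogram law,
$$\|a'-b'\|_2^2=\|a-b\|_2^2=(a'_i-b'_i)^2 .$$
So $a'$ and $b'$ agree outside coordinate $i$. It follows that $a'=a$ and $b'=b$. □

**The jobs:** There is one machine for each vertex of $\Gamma$. Each job is described by a digit vector and a *value*.

- An edge $e$ has two jobs with digits $(\phi(e),-1)$. One has the weight of $e$ as its value, and the other has value 0.
- A vertex $v$ has a *token* with digits $(-\sum_{e\ni v}\phi(e),\,3)$. Its value is minus the capacity of $v$.
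- A vertex $v$ also has $3-\deg v$ *blanks*, with digits $(0,-1)$ and value 0.

There are $4m$ jobs, and their digit vectors sum to zero. Each has $D'=D+O(\log2D)$ digits, all of absolute value at most $3q$. Values lie in $[-5,2]$.

Let $B=13q$, and let $g$ be an integer with $gd\ge D'$. Split the digit positions into $d$ groups of at most $g$ each. Reading the $k$th group of a job as a base-$B$ number with signed digits gives an integer $\eta_k$ with $|\eta_k|\le B^g/4$. Put $M=30B^g$. The $k$th coordinate of the job is $M+21\eta_k$, and its value is added to the first coordinate.

**Lemma 3.3** *There is a schedule of height at most $4M$ if and only if the formula is satisfiable.*

**Proof.** Suppose that $\Gamma$ is feasible. The machine of $v$ takes the token and blanks of $v$, and one job of each edge at $v$. It takes the job of positive value exactly when the edge is given to $v$. Its digits sum to zero and its values sum to at most zero, so its height is at most $4M$.

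Conversely, take a schedule of height at most $4M$. Every coordinate of every job exceeds $4M/5$, so every machine has exactly four jobs. Four values sum to at least $-20$. Hence $\sum\eta_k\le0$ on each machine, for each $k$. The total over all machines is zero, so each of these sums is zero.

A sum of four digits has absolute value less than $B$. By considering the lowest nonzero digit sum in a group, we see that all digit sums on a machine vanish. The last digit shows that the machine has exactly one token, say that of $v$. By Lemma 3.2, it has exactly one job of each edge at $v$, and its other jobs are blanks.

The first coordinate now shows that the values of these edge jobs sum to at most the capacity of $v$. Giving each edge to the end that holds its job of positive value shows that $\Gamma$ is feasible. □

**Theorem 2** *For every $\gamma\in(0,1/2)$ there is an $\epsilon_0>0$ such that the following holds for all $d\ge1$ and all rational $\epsilon\in(0,\epsilon_0]$. A 3-SAT formula with $s\le(1/\epsilon)^{(1-\gamma)d}$ clauses can be transformed into a $d$-dimensional VS instance and a number $T$ such that $\mathrm{OPT}\le T$ if the formula is satisfiable, and $\mathrm{OPT}>(1+\epsilon)T$ otherwise. The transformation takes time polynomial in $s$, $d$ and the encoding length of $\epsilon$.*

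**Proof.** Fix $q$, depending only on $\gamma$, so large that $\log q\ge(1-\gamma/3)\log B$. Let $g$ be the largest integer with $120B^g<1/\epsilon$. Then $1/\epsilon\le B^{g+3}$, and so
$$D\le1+\log_q(8s)\le4+\frac{1-\gamma}{1-\gamma/3}(g+3)d\le4+(1-2\gamma/3)(g+3)d .$$
Taking $\epsilon_0$ small makes $g$ as large as we wish. For large $g$, and for all $d\ge1$, we get $D\le(1-\gamma/2)gd$, and hence $D'\le D+O(\log2gd)\le gd$. So the construction applies.

Put $T=4M=120B^g$. All coordinates are integers and $\epsilon T<1$. By Lemma 3.3, an unsatisfiable formula gives $\mathrm{OPT}\ge T+1>(1+\epsilon)T$. □

**Corollary 1** *Assume Hypothesis H, and let $\gamma\in(0,1/2)$. No $(1+\epsilon)$-approximation for VS runs in time*
$$2^{O((1/\epsilon)^{(1-2\gamma)d})}(nd)^{O(1)}.$$
*This holds for each fixed $d$ as $\epsilon\to0$, and for each fixed rational $\epsilon\le\epsilon_0(\gamma)$ as $d\to\infty$.*

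**Proof.** Given a large formula with $s$ clauses, choose the free parameter so that $s\le(1/\epsilon)^{(1-\gamma)d}=O(s)$. By Theorem 2, such an algorithm would decide the formula in time $2^{O(s^{(1-2\gamma)/(1-\gamma)})}$. Since $(1-2\gamma)/(1-\gamma)\le1-\gamma$, this contradicts Hypothesis H. □

## 4 Conclusions

Vector scheduling can be approximated within $1+\epsilon$ in time $2^{(\alpha/\epsilon)^d}+O(nd)$. Under Hypothesis H, the exponent $d$ is optimal in every dimension. Two questions remain. Our lower bound does not exclude a dependence of $2^{o((1/\epsilon)^d)}$ for fixed $d$, and it would be interesting to know whether such a saving is possible. Also, the constant $\alpha$ is large and Theorem 2 requires $\epsilon$ to be small, so the best base of the inner exponential is undetermined for moderate ratios such as $3/2$.
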